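\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hfill$\Box$\bigskip}

\title{\Large\bf A Short Proof of Asymptotic Normality for Conditional
Maximum Likelihood in the Truncated Regression and Tobit Models}
\author{Claude}
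\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hayashi (2000) conjectured, and Wang (2008) proved, that the conditional
maximum likelihood (ML) estimators of the truncated regression model and
the Tobit model are asymptotically normal whenever $E[\x_t\x_t']$ is finite
and nonsingular. We give one short, self-contained proof for both models.
Only two facts have to be checked separately in each model: a bound on the
Hessian, and the connectedness of an upper level set of the likelihood.
Existence, uniqueness and consistency of the estimator come out of the same
argument, and the parameter space need not be compact.
\end{abstract}

\noindent{\bf Running Title:} A short proof for truncated and Tobit regression

\section{Introduction}

Truncation and censoring are the two standard ways in which the dependent
variable of a regression is observed incompletely. Both start from a known
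threshold $c$ and a latent model
\begin{equation}\label{latent}
y^*=\x'\bbeta_0+\epsilon,\qquad \epsilon\,|\,\x\sim N(0,\sigma_0^2),
\end{equation}
with $\x,\bbeta_0\in\R^K$ and $\sigma_0>0$. We describe the two models in
the setting of Hayashi (2000), using the parameters of Olsen (1978):
\[
\bdelta=\bbeta/\sigma,\qquad \gamma=1/\sigma,\qquad
\btheta=(\bdelta',\gamma)'\in\Omega\equiv\R^K\times(0,\infty).
\]
The true value is $\btheta_0$. We write $\phi$ and $\Phi$ for the standard
normal density and distribution function, $|\cdot|$ for the Euclidean norm
and $\|\cdot\|$ for the operator norm.

\subsection{Truncated Regression Model}

{\bf Assumption 1.} The observations $(y_t,\x_t)$, $t=1,\dots,n$, are
independent draws from the law of $(y^*,\x)$ given $y^*>c$.

\medskip
The conditional density of $y_t$ given $\x_t$, with respect to Lebesgue
measure $\mu$ on $(c,\infty)$, is
\begin{equation}\label{ftrunc}
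f(y|\x;\btheta)=\frac{\gamma\,\phi(\gamma y-\x'\bdelta)}
{1-\Phi(\gamma c-\x'\bdelta)}.
\end{equation}
We impose the moment hypothesis on the observed regressor $\x_t$. This also
covers the case where it is imposed before truncation. Indeed, the law of
$\x_t$ has the bounded, positive density $P(y^*>c\,|\,\x)/P(y^*>c)$ with
respect to that of $\x$, so if $E[\x\x']$ is finite and nonsingular, so is
$E[\x_t\x_t']$.

The derivative of $-\log(1-\Phi)$ is the inverse Mills ratio
$\lambda=\phi/(1-\Phi)$. For $Z\sim N(0,1)$, the identity
$\phi'(z)=-z\phi(z)$ and an integration by parts give
\begin{equation}\label{mom}
E[Z\,|\,Z>v]=\lambda(v),\qquad E[Z^2\,|\,Z>v]=1+v\lambda(v).
\end{equation}
In particular $\lambda(v)>v$, and we recover the bound of Sampford (1953):
\begin{equation}\label{mills}
0<\lambda'(v)=\lambda(v)[\lambda(v)-v]=1-\mathrm{Var}(Z\,|\,Z>v)<1.
\end{equation}

Sapra (1992) obtained asymptotic normality in this model for bounded,
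nonrandom regressors, allowing serial correlation. For random regressors,
Hayashi (2000) proved consistency on a compact parameter space when
$E[\x_t\x_t']$ is nonsingular, and conjectured that this hypothesis also
gives asymptotic normality.\footnote{Hayashi (2000), p.~516.}

\subsection{Tobit Model}

{\bf Assumption 2.} The observations $(y_t,\x_t)$, $t=1,\dots,n$, are
independent copies of $(\max\{y^*,c\},\x)$.

\medskip
Now let $\mu$ be Lebesgue measure on $(c,\infty)$ plus a unit mass at $c$.
The conditional density is
\begin{equation}\label{ftobit}
f(y|\x;\btheta)=
\begin{cases}
\gamma\,\phi(\gamma y-\x'\bdelta)&\text{if } y>c,\\
\Phi(\gamma c-\x'\bdelta)&\text{if } y=c.
\end{cases}
\end{equation}
Amemiya (1973) treated bounded, nonrandom regressors. For random regressors,
Hayashi (2000) made the same conjecture as in the truncated
model.\footnote{Hayashi (2000), p.~520.}

\subsection{Main Result}

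In either model, write
\[
Q_n(\btheta)=\frac1n\sum_{t=1}^n\log f(y_t|\x_t;\btheta),
\]
and let $\s_t(\btheta)$ and $\HH_t(\btheta)$ be the gradient and the Hessian
of $\log f(y_t|\x_t;\btheta)$ in $\btheta$. When the argument is omitted, it
is $\btheta_0$. Wang (2008) confirmed both conjectures. We prove that result
in the following form.

\begin{thm}\label{main}
Let Assumption 1 or Assumption 2 hold, and let $E[\x_t\x_t']$ be finite and
nonsingular. Let $\Theta\subseteq\Omega$ be any set with $\btheta_0$ in its
interior.
\begin{enumerate}
\item[(a)] $E[\s_t]=\mathbf 0$, and $\J\equiv E[\s_t\s_t']=-E[\HH_t]$ is
finite and positive definite.
\item[(b)] With probability tending to one, $Q_n$ has exactly one maximizer
$\hat\btheta$ in $\Theta$. It is consistent, and
$\sqrt n\,(\hat\btheta-\btheta_0)\to_d N(\mathbf 0,\J^{-1})$.
\end{enumerate}
\end{thm}

Wang's proof checks the hypotheses of a general asymptotic normality theorem,
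and relies on two further theorems for
consistency.\footnote{Hayashi (2000), Propositions 7.9, 7.5 and 7.6.}
We shorten it in three places.

First, we need no consistency theorem, and hence no identification argument
and no convergence result for $Q_n$ itself. The set on which
$Q_n\ge Q_n(\btheta_0)$ is connected, so it is trapped inside any sphere
about $\btheta_0$ that it does not meet. Unlike concavity, connectedness
survives a change of parameters. We can therefore do all the analysis in
Olsen's parameters, where the Hessian is easy to bound, although the
truncated log likelihood need not be concave in them. Second, differentiating
$\int f\,d\mu=1$ replaces the block-by-block verification of the information
equality from four truncated moments. Third, reading off two coefficients of
one polynomial replaces the two separate nonsingularity arguments.

The individual tools are known, and our contribution is the shorter route.
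The local expansion is in the tradition of Cram\'er (1946). Fahrmeir and
Kaufmann (1985) combine a comparison on a small ellipsoid with concavity in
generalized linear models, and Hjort and Pollard (1993) use concavity
systematically to obtain consistency and normality
together.\footnote{Their Theorem 2.1 for i.i.d.\ data requires a Taylor
remainder of finite variance, which can fail here if $\x_t$ has no fourth
moment.} Concavity of the Tobit log likelihood is due to Olsen (1978).
Concavity in the natural parameters is a standard property of exponential
families, applied to truncated normal data by Daskalakis et al.\ (2018,
2021). On uniqueness of the maximizer, see also Orme (1989) and Orme and Ruud
(2002). Bounding the Hessian through $\lambda'$ follows Wang (2008) and the
probit example of Newey and McFadden (1994). The polynomial argument extends
a step of Wang's, where a quadratic equation eliminates one coordinate in the
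truncated model.

The paper is arranged as follows. The two propositions below derive
Theorem~\ref{main} from two conditions. Section 2 checks these conditions for
the truncated regression model, and Section 3 for the Tobit model.

\subsection{Two Propositions for Both Models}

Throughout this subsection the hypotheses of Theorem~\ref{main} are in force.
Put $\mathcal N=\{\btheta\in\Omega:\gamma>\gamma_0/2\}$.

\medskip\noindent
{\bf Condition 1} (dominance).
$E\bigl[\sup_{\btheta\in\mathcal N}\|\HH_t(\btheta)\|\bigr]<\infty$.

\medskip\noindent
{\bf Condition 2} (connectedness). For every sample, the set
\[
L_n=\{\btheta\in\Omega: Q_n(\btheta)\ge Q_n(\btheta_0)\}
\]
is connected.

\begin{prop}[Information matrix]\label{info}
Condition 1 implies part (a) of Theorem~\ref{main}.
\end{prop}

\pf In both models,
\begin{equation}\label{shape}
f(y|\x;\btheta)=k(\x,\btheta)\,\phi(\gamma y-\x'\bdelta)
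\qquad\text{for } y>c,
\end{equation}
where $k$ is positive and smooth in $\btheta$. Fix $\x$. For $\btheta$ near
$\btheta_0$, the first two $\btheta$-derivatives of \eqref{shape} are bounded
by $Ce^{-\alpha y^2}$ for some $C,\alpha>0$. The atom of the Tobit model adds
a single smooth term to $\int f\,d\mu$. So we may differentiate
$\int f\,d\mu=1$ twice under the integral sign. Since $\nabla f=f\s$ and
$\nabla^2f=f(\HH+\s\s')$, this gives
\[
E[\s_t\,|\,\x_t]=\mathbf 0,\qquad E[\s_t\s_t'\,|\,\x_t]=-E[\HH_t\,|\,\x_t].
\]
Taking traces and using Condition 1, we get $E|\s_t|^2<\infty$. Hence both
identities also hold unconditionally.

Suppose that $\bz'\J\bz=0$ for $\bz=(\ba',b)'\in\R^{K+1}$, so that
$\bz'\s_t=0$ almost surely. By \eqref{shape}, on $\{y_t>c\}$,
\[
\bz'\s_t=(\gamma_0y_t-\x_t'\bdelta_0)(\x_t'\ba-by_t)
+\bz'\nabla\log k(\x_t,\btheta_0).
\]
Given $\x_t$, this is a polynomial in $y_t$, and $y_t$ has a positive density
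on $(c,\infty)$. So its coefficients vanish almost surely. The coefficient of
$y_t^2$ gives $b=0$, and that of $y_t$ then gives $\x_t'\ba=0$. Thus
$\ba'E[\x_t\x_t']\ba=0$, and $\ba=\mathbf 0$. \qed

\begin{prop}[Asymptotic normality]\label{normal}
Conditions 1 and 2 imply part (b) of Theorem~\ref{main}.
\end{prop}

\pf Put $\bS_n=\nabla Q_n(\btheta_0)$. By Proposition~\ref{info} and the
central limit theorem, $\sqrt n\,\bS_n\to_dN(\mathbf 0,\J)$. Let $B_n$ be the
closed ball of radius $r_n=n^{-1/4}$ about $\btheta_0$, with $n$ so large
that $B_n\subset\Theta\cap\mathcal N$. Then
\[
\rho_n\equiv\sup_{\btheta\in B_n}\|\nabla^2Q_n(\btheta)+\J\|
\le\Bigl\|\frac1n\sum_{t=1}^n\HH_t+\J\Bigr\|
+\frac1n\sum_{t=1}^n\sup_{\btheta\in B_n}\|\HH_t(\btheta)-\HH_t\|.
\]
The first term tends to zero by the law of large numbers. The mean of the
second tends to zero by continuity of $\HH_t(\cdot)$, Condition 1 and
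dominated convergence. Hence $\rho_n\to_p0$.

Let $\kappa>0$ be the least eigenvalue of $\J$. We work on the event
$\{\rho_n\le\kappa/2,\ |\bS_n|<\kappa r_n/4\}$, whose probability tends to
one. There $\nabla^2Q_n\le-(\kappa/2)\mathbf I$ on $B_n$, so $Q_n$ has a
unique maximizer $\hat\btheta$ in $B_n$.\footnote{It is measurable, since it
lies in a nonempty closed set $F\subset B_n$ exactly when
$\max_FQ_n=\max_{B_n}Q_n$. The values of the estimator off this event do not
affect the limits.} For $\btheta$ on the boundary of $B_n$, Taylor's formula
gives
\[
Q_n(\btheta)-Q_n(\btheta_0)\le r_n|\bS_n|-\kappa r_n^2/4<0.
\]
The connected set $L_n$ thus contains the center of $B_n$ and misses its
boundary, so it lies in the interior of $B_n$. It follows that $\hat\btheta$
is the unique maximizer in $\Omega$, and hence in $\Theta$. It is consistent
because $r_n\to0$. Finally, the first-order condition reads
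\[
\mathbf 0=\nabla Q_n(\hat\btheta)=\bS_n-\J_n(\hat\btheta-\btheta_0),
\]
where $\J_n$ is the average of $-\nabla^2Q_n$ over the segment from
$\btheta_0$ to $\hat\btheta$. Since $\|\J_n-\J\|\le\rho_n$, Slutsky's lemma
gives
$\sqrt n\,(\hat\btheta-\btheta_0)=\J_n^{-1}\sqrt n\,\bS_n
\to_dN(\mathbf 0,\J^{-1})$. \qed

\section{Asymptotic Normality in the Truncated Regression Model}

In this section and the next, put
\[
\bp_t=(-\x_t',y_t)',\qquad \bq_t=(-\x_t',c)',\qquad \be=(0,\dots,0,1)',
\]
so that $\gamma y_t-\x_t'\bdelta=\bp_t'\btheta$,
$\gamma c-\x_t'\bdelta=\bq_t'\btheta$ and $\gamma=\be'\btheta$.

\begin{thm}\label{trunc}
Under Assumption 1, if $E|\x_t|^2<\infty$, then Conditions 1 and 2 hold.
\end{thm}

\pf By \eqref{ftrunc},
\[
\HH_t(\btheta)=-\gamma^{-2}\be\be'-\bp_t\bp_t'
+\lambda'(\bq_t'\btheta)\,\bq_t\bq_t'.
\]
By \eqref{mills}, its norm on $\mathcal N$ is at most
$4\gamma_0^{-2}+2|\x_t|^2+y_t^2+c^2$. With $v_t=\bq_t'\btheta_0$,
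\eqref{mom} and \eqref{mills} also give
\[
E[(\gamma_0y_t-\x_t'\bdelta_0)^2\,|\,\x_t]=1+v_t\lambda(v_t)
\le1+|v_t|\bigl(\lambda(0)+|v_t|\bigr).
\]
The right side is integrable, so $E[y_t^2]<\infty$, and Condition 1 follows.

The map $\btheta\mapsto(\bxi,\eta)=(\gamma\bdelta,\gamma^2/2)$ is a
homeomorphism of $\Omega$ onto itself. In these parameters,
\[
\log f(y|\x;\btheta)=y\,\x'\bxi-\eta y^2
-\log\int_c^\infty\exp(u\,\x'\bxi-\eta u^2)\,du,
\]
which is concave in $(\bxi,\eta)$ by H\"older's inequality. So $L_n$ is
homeomorphic to a convex set, and Condition 2 follows. \qed

Together with Propositions~\ref{info} and~\ref{normal}, this proves
Theorem~\ref{main} under Assumption 1.

\section{Asymptotic Normality in the Tobit Model}

\begin{thm}\label{tobit}
Under Assumption 2, if $E|\x_t|^2<\infty$, then Conditions 1 and 2 hold.
\end{thm}

\pf By \eqref{ftobit} and $\Phi(v)=1-\Phi(-v)$,
\[
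\HH_t(\btheta)=
\begin{cases}
-\gamma^{-2}\be\be'-\bp_t\bp_t'&\text{if } y_t>c,\\
-\lambda'(-\bq_t'\btheta)\,\bq_t\bq_t'&\text{if } y_t=c.
\end{cases}
\]
By \eqref{mills}, its norm on $\mathcal N$ is at most
$4\gamma_0^{-2}+|\x_t|^2+y_t^2$. Since
$E[y_t^2]\le c^2+E[(y^*)^2]<\infty$ by \eqref{latent}, Condition 1 holds. In
both cases the matrix is negative semidefinite. So $Q_n$ is concave, $L_n$ is
convex, and Condition 2 holds. \qed

This completes the proof of Theorem~\ref{main}. In both models, therefore,
\[
\mathrm{Avar}(\hat\btheta)=-\{E[\HH_t]\}^{-1}=\{E[\s_t\s_t']\}^{-1}.
\]
By the delta method, the ML estimator
$(\hat\bbeta,\hat\sigma^2)=(\hat\bdelta/\hat\gamma,\hat\gamma^{-2})$ of the
original parameters is asymptotically normal too, with asymptotic variance
\[
\mathbf G\J^{-1}\mathbf G',\qquad
\mathbf G=\begin{bmatrix}\sigma_0\mathbf I_K&-\sigma_0\bbeta_0\\
\mathbf 0'&-2\sigma_0^3\end{bmatrix}.
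\]

\end{document}
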